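# Unsupervised Denoising from Two Noise Moments: A Constant Price for Independent Pixels and a Quadratic Price in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denoisers can be trained without clean images when the noise has zero mean and known covariance. We determine how much accuracy this costs, compared with every supervised denoiser whose guarantee rests on the same two moments. Let the noise have unit variance, and suppose that some supervised denoiser guarantees total squared error $k$. For pixelwise independent noise, we minimize the loss of Ke and Schönlieb over denoisers that are affine in the pixel being restored. The error is at most $8(1+\alpha^2)k$, where $\alpha$ is the size of the auxiliary noise. Without independence, the error is essentially squared: noisy images suffice to reach $O(k^2/\log k)$, and in some models no method does better than $\Omega(k^2/\log^2k)$, even with infinitely many of them. A constant factor returns for sub-Gaussian noise, but not for tails $\exp(-t^\beta)$ with any $\beta<2$. The upper bounds hold for arbitrary image distributions, with constants independent of the number of pixels.

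## I. Introduction

Learned denoisers are usually trained on clean images, which many imaging devices cannot supply. The distribution of the noise is often unknown as well, although its mean and variance can be calibrated. It is therefore natural to ask what can be learned from noisy images and these two moments.

Ke and Schönlieb [1] proposed a method for this setting, allowing the noise to depend on the image and to be dependent across pixels. They write a denoiser as $R(x+n)=g(x)+L_xn+e$ and call it *partially linear* when the residual $e$ is small. Their loss needs no clean images. If $\mathbb E\|e\|^2\le\epsilon^2$, it equals the mean squared error (MSE) up to a constant and a term of order at most $\epsilon\sqrt m$, where $m$ is the number of pixels. In their experiments the method comes close to supervised training.

Their analysis does not say whether such closeness can be expected in general. The bound grows with the image size, and it makes comparisons only within the partially linear class. An unrestricted denoiser trained on clean images might be far better.

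In this work we make the unrestricted comparison. Our competitor knows the distribution of the clean images and may use any measurable denoiser. Its error guarantee must hold for every noise with the given mean and covariance. Some requirement of this kind is needed, since the Bayes error for the actual noise cannot be matched within any factor (Remark 1). Table I summarizes the results.

**Table I.** Error without clean images, when a supervised denoiser guarantees a large error $k$ on every clean image. Constants are omitted, except for the factor 8.

| Noise | Attainable | Unavoidable |
|---|---|---|
| Pixelwise independent | $8k$ | $k$ |
| Sub-Gaussian | $k$ | $k$ |
| Tails $\exp(-t^\beta)$, $1\le\beta<2$ | $k^{4/(2+\beta)}$ | $k^{3/4+1/(2\beta)}$ |
| Two moments only | $k^2/\log k$ | $k^2/\log^2k$ |

The first row shows that, for independent pixels, a form of partial linearity costs only a universal factor. The last row determines the price of missing clean images under the assumptions of [1], up to one logarithm. In the examples for that row, the supervised denoisers are themselves partially linear, with $\epsilon=O(\log k)$. The lower bounds in the first two rows are elementary: take Gaussian noise and a wide Gaussian prior on a subspace of dimension $\lfloor k\rfloor$.

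## II. Related work

### A. Denoising without clean images

When the noise distribution is known, Stein's unbiased risk estimate [2] and recorruption [3], [4] reproduce a supervised loss. UNSURE [5] removes the need to know a Gaussian noise level, at an explicit cost. The recorruption can also be learned [6]. See [7] for a survey.

For pixelwise independent noise, blind-spot methods predict each pixel from the others [8], [9]. Cha and Moon [10] introduced neural denoisers that are affine in the central pixel, together with an unbiased loss that needs only the variance. The class in Subsection III-B and the reason for unbiasedness are theirs. Our contribution there is the comparison with all other denoisers.

### B. Estimation under weak noise assumptions

Chen, Deb and Ignatiadis [11] bound the regret of empirical Bayes denoising when the noise is approximately normal. Peng, Prasadan and Neykov [12] find minimax rates under heavy tails for a known star-shaped set and repeated observations of one signal. Affine estimators can be aggregated at a logarithmic cost [13]. Here the image distribution is unknown, each image is seen once, and the competitors are nonlinear. We know of no earlier dimension-free comparison in this setting, and of no earlier separation like Theorem 9.

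Our proofs borrow three ideas. Proposition 2 uses a forward and backward martingale decomposition of a reversible chain [14], [15]. The learner of Theorem 6 selects a model of minimum complexity, as in [16]. The change of measure in Proposition 5 is in the spirit of locality-sensitive hashing [17].

## III. The proposed approach

We consider $y=x+n$ in $\mathbb R^m$ with $\mathbb E\|x\|^2<\infty$. A *model* is a joint law of $(x,y)$ satisfying

- **(A1)** $\mathbb E(n\mid x)=0$,
- **(A2)** $\operatorname{Cov}(n\mid x)\preceq I$.

Other noise levels follow by scaling. Our lower bounds have equality in (A2). The letters $C,C_1,C_2,c_0$ denote positive absolute constants.

### A. Supervised guarantees

A Borel function $k:\mathbb R^m\to[0,\infty]$ is a *guarantee* if there is a Borel denoiser $R$ such that

$$\mathbb E\|R(u+w)-u\|^2\le k(u)$$

for every $u\in\mathbb R^m$ and every random vector $w$ with mean zero and covariance $I$. The best average guarantee is

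$$M:=\inf_k\mathbb E\,k(x).$$

It depends only on the distribution of the clean images.

**Example.** Every affine filter gives a guarantee, so $M$ is at most the Wiener error for white noise. It can be much smaller. Suppose that, in some orthonormal basis, the images have the form $(t,\Phi(t))$, where $t\in\mathbb R^d$ and $\Phi$ is 1-Lipschitz. Reading off the first $d$ coordinates and applying $\Phi$ gives $k=2d$, whereas the Wiener error can be close to $m$.

**Remark 1.** Let $u_i$ be uniform signs, and let $v_i$ equal $0,\sqrt2,-\sqrt2$ with probabilities $\frac12,\frac14,\frac14$, all independently. Then $y=u+v$ determines both summands, and either may be the clean image. Both models have independent unit-variance noise and zero Bayes error. Yet every denoiser has error at least $\frac14\mathbb E\|u-v\|^2=m/2$ in one of them.

**Lemma 1.** *Let $R$ have guarantee $k$, and let $b\ge1$.*

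*(i) If $\mathbb Ew=0$ and $\operatorname{Cov}(w)\preceq bI$, then $\mathbb E\|R(u+w)-u\|^2\le b\,k(u)$.*

*(ii) If $\mathbb E\,ww^\top\preceq bI$, then $\mathbb E\|R(u+w)-u\|^2\le 2b\,k(u)$.*

*Proof.* For (i), fix $\eta<1/b$. Use $w$ with probability $\eta$, and otherwise a centered Gaussian vector with covariance $(I-\eta\operatorname{Cov}w)/(1-\eta)$. This noise has mean zero and covariance $I$, so $\eta\,\mathbb E\|R(u+w)-u\|^2\le k(u)$. Let $\eta\uparrow1/b$. For (ii), apply (i) to $w$ times an independent uniform sign. ∎

By (i), the denoiser $R(\sqrt b\,\cdot)/\sqrt b$ has guarantee $k(\sqrt b\,\cdot)$. Hence the error bounds below remain valid, multiplied by $b$, when the noise bound $I$ is replaced by $bI$. We call this *rescaling*.

### B. Pixelwise independent noise

We first assume

- **(A3)** given $x$, the coordinates of $n$ are independent.

Their distributions are unknown and may depend on $x$. Let $y_{-i}$ be $y$ without pixel $i$, and put

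$$\mu_i=\mathbb E(x_i\mid y_{-i}),\qquad v_i=\operatorname{Var}(x_i\mid y_{-i}),\qquad s_i=\mathbb E(n_i^2\mid y_{-i})\le1.$$

Given $y_{-i}$, the pixel $y_i$ has mean $\mu_i$, variance $v_i+s_i$, and covariance $v_i$ with $x_i$.

Call $R$ *pixelwise affine* if $R_i(y)=a_i(y_{-i})+b_i(y_{-i})y_i$, with $a_i$ square integrable and $b_i$ bounded. By conditional linear regression, the best such denoiser has MSE

$$\sum_i\mathbb E\frac{v_is_i}{v_i+s_i}\le\sum_i\mathbb E\frac{v_i}{1+v_i},\tag{1}$$

where $0/0=0$. The next proposition compares this with every supervised guarantee.

**Proposition 2.** *Under (A1)–(A3),*

$$\sum_i\mathbb E\frac{v_i}{1+v_i}\le8M.$$

*Proof.* We construct one observation that is a noisy version of two clean images, and then show that these images are far apart.

**I) A reversible chain.** Put $\lambda_i=1/(1+v_i)$, a function of $y_{-i}$. Draw $(x^0,y^0)$ from the model. At each step, choose a pixel $i$ uniformly. With probability $\lambda_i$, redraw $(x,y_i)$ from its conditional law given $y_{-i}$. Otherwise do nothing.

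Given the pixel, $y_{-i}$, and the decision to redraw, the old and new states are independent and identically distributed. The chain is therefore stationary and reversible, jointly with its pixels and decisions. Stop it at an independent time $T$ with

$$\mathbb P(T=j)=\frac1{m+1}\Big(\frac m{m+1}\Big)^j,\qquad j\ge0,$$

so that $\mathbb ET=m$.

**II) A common observation.** Let $e_i$ be the $i$th coordinate vector. If step $\ell$ redraws pixel $i$, set

$$f_\ell=(y_i^\ell-\mu_i)e_i,\qquad f'_\ell=(y_i^{\ell-1}-\mu_i)e_i,$$

with $\mu_i$ evaluated at the unchanged $y_{-i}$. At other steps set both to zero. Since $y^\ell-y^{\ell-1}=f_\ell-f'_\ell$,

$$\bar y:=y^0+\sum_{\ell\le T}f_\ell=y^T+\sum_{\ell\le T}f'_\ell.$$

Time reversal exchanges the two expressions, so $(x^0,\bar y)$ and $(x^T,\bar y)$ have the same law.

Given the past, $f_\ell$ has mean zero and covariance $m^{-1}\operatorname{diag}(\lambda_i(v_i+s_i))\preceq I/m$. Thus, given $x^0$, the vector $\bar y-x^0$ has mean zero and covariance at most $2I$. If $R$ has guarantee $k$, Lemma 1(i) gives

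$$\mathbb E\|x^T-x^0\|^2\le4\,\mathbb E\|R(\bar y)-x^0\|^2\le8\,\mathbb Ek(x).\tag{2}$$

**III) The distance travelled.** On the square integrable functions of $(x,y)$, let $\Pi_i$ be conditional expectation given $y_{-i}$. Multiplication by $\lambda_i$ commutes with $\Pi_i$, so $G_i=\lambda_i(1-\Pi_i)$ is a bounded positive operator. Put $G=\sum_iG_i$. The transition operator of the chain is $1-G/m$, and summing the geometric series gives

$$\mathbb E(1-G/m)^T=(1+G)^{-1}.$$

Inversion reverses the order of positive operators. Therefore

$$1-(1+G)^{-1}\succeq1-(1+G_i)^{-1}=\frac{\lambda_i}{1+\lambda_i}(1-\Pi_i).$$

Evaluating these quadratic forms at the function $x_i$,

$$\mathbb E(x_i^T-x_i^0)^2=2\big\langle x_i,(1-(1+G)^{-1})x_i\big\rangle\ge2\,\mathbb E\frac{v_i}{2+v_i}\ge\mathbb E\frac{v_i}{1+v_i}.$$

Sum over $i$ and use (2). ∎

As in [1], suppose that an auxiliary vector $z$ is available which, given $x$, is centered, is independent of $n$, and has the covariance of $n$. We take its coordinates to be conditionally independent. When the noise variances are known constants, a Gaussian vector will do. For $\alpha\ne0$ and $\hat y=y+\alpha z$, the loss of [1] is

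$$\mathcal J(R)=\mathbb E\|R(\hat y)-(y-z/\alpha)\|^2.$$

**Theorem 3.** *Under (A1)–(A3), $\mathcal J$ has a minimizer among pixelwise affine denoisers, and every such minimizer $\hat R$ satisfies*

$$\mathbb E\|\hat R(\hat y)-x\|^2\le8(1+\alpha^2)M.$$

*Proof.* For a pixelwise affine $R$,

$$\mathbb E\big[(R_i(\hat y)-x_i)(n_i-z_i/\alpha)\mid x,\hat y_{-i}\big]=b_i\,\mathbb E(n_i^2-z_i^2\mid x)=0.$$

Hence $\mathcal J(R)=\mathbb E\|R(\hat y)-x\|^2+\mathbb E\|n-z/\alpha\|^2$, which conditional linear regression minimizes. The noise $n+\alpha z$ has conditionally independent coordinates with variances at most $1+\alpha^2$. Apply (1) and Proposition 2 after rescaling. ∎

For known constant variances, the unbiased loss of [10] is minimized on $y$ itself, and the bound becomes $8M$.

### C. General noise

We now drop (A3). Different models may then give the same noisy images, and we need to know how far apart their clean images can be.

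Let $(x,x',y)$ be jointly distributed. Put $n=y-x$ and $n'=y-x'$, and assume only that

$$\mathbb E(nn^\top\mid x)\preceq I,\qquad\mathbb E(n'n'^\top\mid x')\preceq I.\tag{3}$$

Let $R,R'$ have guarantees $k,k'$. Inside expectations we abbreviate $k(x),k'(x')$ to $k,k'$. The first step shows that each clean image nearly determines the other.

**Lemma 4.** *Let $F\subseteq A'$ be events determined by $(x,x')$ and by $x'$, respectively. Put $g(x)=\mathbb E(x'1_F\mid x)/\mathbb P(F\mid x)$, with $g(x)=0$ if the denominator vanishes. Then*

$$\mathbb E\big[\mathbb P(F\mid x)\,\|x'-g(x)\|^2\,1_F\big]\le16\,\mathbb E(k'1_{A'}).$$

*Proof.* Given $x$, draw an independent copy $(\tilde x',\tilde y)$ of $(x',y)$, with corresponding noise $\tilde n=\tilde y-x$ and event $\tilde F$. Put $\bar y=y+\tilde y-x$.

Then $\bar y-x'=n'+\tilde n$. Since $\mathbb E(\tilde n\tilde n^\top\mid x,x')\preceq I$, this vector has second moment matrix at most $4I$ given $x'$. Lemma 1(ii) yields

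$$\mathbb E\big(\|R'(\bar y)-x'\|^21_{A'}\big)\le8\,\mathbb E(k'1_{A'}).$$

The observation $\bar y$ is symmetric in the two copies, so

$$\mathbb E\big(\|x'-\tilde x'\|^21_F1_{\tilde F}\big)\le32\,\mathbb E(k'1_{A'}).$$

Conditioning on $x$ shows that the left side is twice the quantity in the statement. ∎

We shall also treat lighter tails. For $1\le\beta\le2$ and $K\ge1$, consider

- **(A4)** $\mathbb E(|\langle\theta,n\rangle|^\ell\mid x)^{1/\ell}\le K\ell^{1/\beta}$ for all unit vectors $\theta$ and all $\ell\ge2$.

The case $\beta=2$ is sub-Gaussian noise, and $\beta=1$ is sub-exponential noise. Define on $[0,\infty)$ the increasing convex functions

$$\Psi(t)=\frac{(2+t)^2}{\log(2+t)},\qquad\Psi_\beta(t)=K^2(2+t)^{4/(2+\beta)}.$$

**Proposition 5.** *Under (3),*

$$\mathbb E\|x-x'\|^2\le C\,\mathbb E[\Psi(k)+\Psi(k')].$$

*If both noises also satisfy (A4), the same holds with $\Psi_\beta$ in place of $\Psi$.*

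*Proof.* Put $\Delta=x'-x=n-n'$ and $D=\mathbb E\|\Delta\|^2\le4m$. We look for a direction that is aligned with $\Delta$ but reveals little about either noise. Neither noise can then be large in that direction.

**I) Reduction to one scale.** Let $a=\mathbb E(\Delta\mid x)$ and $a'=\mathbb E(\Delta\mid x')$. Lemma 4 with the sure event, applied in both directions, gives

$$\mathbb E\|\Delta-a\|^2+\mathbb E\|\Delta-a'\|^2\le16\,\mathbb E(k+k').$$

For $r\in\{2^j:j\in\mathbb Z\}$, define

$$F_r=\{r\le\|\Delta\|<2r,\ \|\Delta-a\|\le r/2,\ \|\Delta-a'\|\le r/2\},$$

$$A_r=\{r/2\le\|a\|<4r\},\qquad A'_r=\{r/2\le\|a'\|<4r\}.$$

Then $F_r\subseteq A_r\cap A'_r$. Put $p_r=\mathbb P(F_r)$ and $q_r=\mathbb P(A_r)+\mathbb P(A'_r)$. Each outcome lies in at most three of the $A_r$, and $\sum_rr^21_{A_r}\le6\|a\|^2$. The same holds for $A'_r$, so $\sum_rr^2q_r\le12D$.

Outside all the $F_r$ we have $\|\Delta\|\le4\max(\|\Delta-a\|,\|\Delta-a'\|)$. The scales with $p_r\le q_r/96$ contribute at most $D/2$ to $D$. Consequently,

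$$D\le512\,\mathbb E(k+k')+8\sum_{r:\,p_r>q_r/96}r^2p_r.\tag{4}$$

Fix a scale in the last sum, omit its subscript, and put

$$\kappa=2+\frac{\mathbb E(k1_A)+\mathbb E(k'1_{A'})}{q}.$$

It suffices to show that $r^2\le C\Psi(\kappa-2)$. Indeed, Jensen's inequality then gives

$$r^2p\le r^2q\le C\,\mathbb E[\Psi(k)1_A+\Psi(k')1_{A'}],$$

and the bounded overlap lets us sum in (4). The same reduction applies to $\Psi_\beta$.

**II) A common direction.** Let $g(x)$ be as in Lemma 4 for the event $F$, and define $g'(x')$ symmetrically. Put $\delta=g(x)-x'$ and $\delta'=g'(x')-x$. Lemma 4 gives

$$\mathbb E\big[\mathbb P(F\mid x)\|\delta\|^2\mid F\big]\le16\cdot96\,\kappa.$$

Also, given $F$, the event $\{\mathbb P(F\mid x)<\eta\}$ has probability at most $\eta\,\mathbb P(A)/p\le96\eta$. Take $\eta=1/3840$ and apply Markov's inequality. For a suitable $C_1\ge1$, each of

$$\|\delta\|^2\le C_1\kappa,\qquad\|\delta'\|^2\le C_1\kappa\tag{5}$$

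fails with probability at most $1/20$ given $F$.

Let $\xi,\xi'$ be standard Gaussian vectors, independent of each other and of everything else. For $\sigma\ge1$, put

$$V=R'(x'+\sigma\xi')-R(x+\sigma\xi),\qquad\theta=V/\|V\|,$$

with a fixed unit vector as $\theta$ if $V=0$. Lemma 1(i) gives $\mathbb E(\|V-\Delta\|^2\mid F)\le192\sigma^2\kappa$.

Suppose that $r^2\ge C_2\sigma^2\kappa$, with $C_2$ large enough. Given $F$, each of

$$\|V-\Delta\|\le r/4,\qquad\langle\xi',\delta\rangle\ge-2\|\delta\|,\qquad\langle\xi,\delta'\rangle\ge-2\|\delta'\|\tag{6}$$

then fails with probability at most $1/20$. Thus (5) and (6) hold on an event $F^*\subseteq F$ of probability at least $p/2$. On $F^*$,

$$\langle\theta,n-n'\rangle\ge\|V\|-r/4\ge r/2.$$

At least one of $|\langle\theta,n\rangle|$ and $|\langle\theta,n'\rangle|$ is therefore at least $r/4$ there.

**III) Change of measure.** Let $\tau(t)$ bound the conditional probability that either noise has absolute value at least $t$ in a fixed unit direction. Define

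$$\Lambda=\exp\Big(\frac{\langle\xi',\delta\rangle}{\sigma}-\frac{\|\delta\|^2}{2\sigma^2}\Big).$$

Weighting by $\Lambda$ shifts the mean of $\xi'$ by $\delta/\sigma$. This has the effect of replacing $x'+\sigma\xi'$ by $g(x)+\sigma\xi'$ in $V$. After that replacement, $\theta$ depends only on $(x,\xi,\xi')$, so it is independent of $n$ given $x$. Hence

$$\mathbb E\big[\Lambda\,1_A\,1\{|\langle\theta,n\rangle|\ge r/4\}\big]\le\tau(r/4)\,\mathbb P(A).$$

The symmetric bound holds for $n'$ and $A'$, with a weight $\Lambda'$ built from $\xi$ and $\delta'$. By (5) and (6), both weights are at least $\exp(-2-C_1\kappa/\sigma^2)$ on $F^*$. Add the two bounds and use $q<96p$. We conclude that, for every $\sigma\ge1$,

$$r^2<C_2\sigma^2\kappa\qquad\text{or}\qquad\tau(r/4)\ge\frac{e^{-2-C_1\kappa/\sigma^2}}{192}.\tag{7}$$

Under (3), take $\tau(t)=t^{-2}$ and $\sigma^2=C_1\kappa/\log\kappa$. Either alternative gives $r^2\le C\kappa^2/\log\kappa$.

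Under (A4), Markov's inequality allows $\tau(t)=\exp(2-(t/eK)^\beta)$. With $\sigma^2=\kappa^{(2-\beta)/(2+\beta)}$, either alternative gives $r^2\le CK^2\kappa^{4/(2+\beta)}$. ∎

### D. Learning from the noisy images

Proposition 5 suggests choosing, among all explanations of the noisy images, one that is easiest to denoise.

**Theorem 6.** *There is a denoiser $\hat R$, determined by the law of $y$ alone, such that in every model with this law, and for every guarantee $k$,*

$$\mathbb E\|\hat R(y)-x\|^2\le C\,\mathbb E\,\frac{(2+k(x))^2}{\log(2+k(x))}.$$

*For models satisfying (A4) with known $\beta$ and $K$, there is such a denoiser with error at most $C\,\mathbb E\Psi_\beta(k(x))$. For sub-Gaussian noise its error is at most $CK^2(2+M)$.*

*Proof.* Consider all models $(x',y)$ with the given law of $y$, and all guarantees $k'$. The infimum of $\mathbb E\Psi(k'(x'))$ is positive. It is finite because the identity has guarantee $m$. Choose a pair within a factor two of the infimum, and set $\hat R(y)=\mathbb E(x'\mid y)$.

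Couple $x'$ with the true $x$, independently given $y$. Jensen's inequality and Proposition 5 give

$$\mathbb E\|\hat R(y)-x\|^2\le\mathbb E\|x'-x\|^2\le3C\,\mathbb E\Psi(k(x)).$$

Under (A4), restrict the choice to models satisfying (A4) and use $\Psi_\beta$. ∎

The first bound can be approached with finitely many images, uniformly over the noise distribution.

**Proposition 7.** *Suppose that $\|x\|\le B$ for a known $B\ge1$, and let $Q$ be the size of a 1-net of this ball. From independent noisy images $y_1,\dots,y_N$ one can form estimates $\hat x_1,\dots,\hat x_N$ such that, for every guarantee $k$,*

$$\frac1N\sum_i\mathbb E\|\hat x_i-x_i\|^2\le C\,\mathbb E\Psi(k(x))+CmB^2\sqrt{Q/N}.$$

The proof is in Appendix A. This procedure is not computationally efficient, and we have not optimized its sample size.

## IV. Lower bounds

We now show that the square in Theorem 6 is necessary. We construct two families of images in which a few coarse coordinates determine a large amount of detail. The detail has opposite signs in the two families, and the noisy images do not reveal which sign is correct.

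### A. Two models with the same noisy images

**Lemma 8.** *Let $q\ge2$ and $d\ge1$ be integers, and put $p=2q-1$. Suppose that $r\ge1$ and $s>0$ satisfy*

$$s^2\le\frac34,\qquad2r^2s^2\le d,\qquad r^2\Big(\frac{64}{s^2d}\Big)^q\le1.\tag{8}$$

*Then there are jointly distributed $x,x',y$ such that:*

1. *both $(x,y)$ and $(x',y)$ are models with conditional noise covariance exactly $I$;*
2. *each has a guarantee equal to $8p(d+1)$ on its clean images;*
3. *$\|x-x'\|^2\ge2r^2$ almost surely.*

*Proof.* **I) The images.** Put $c=\sqrt{1-s^2}$. For $j=1,\dots,p$, let $(u_j,w_j)$ be independent uniformly distributed orthonormal pairs in $\mathbb R^{d+1}$. Set

$$u'_j=cu_j+sw_j,\qquad w'_j=su_j-cw_j.$$

This map is an involution that preserves the law of the pairs. The primed and unprimed variables are therefore exchangeable. Define

$$x=r\Big(u_1,\dots,u_p,\ \bigotimes_ju_j\Big),\qquad x'=r\Big(u'_1,\dots,u'_p,\ -\bigotimes_ju'_j\Big).$$

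The last blocks have squared distance $2r^2(1+c^p)$, which proves 3.

**II) The supervised denoisers.** Normalize each of the first $p$ blocks of the observation to a unit vector $\hat u_j$, arbitrarily if the block vanishes. Output $r(\hat u_1,\dots,\hat u_p,\bigotimes_j\hat u_j)$.

If $n_j$ is the noise in block $j$, then $\|\hat u_j-u_j\|\le2\|n_j\|/r$. The inequality $1-\prod_jt_j\le\sum_j(1-t_j)$ on $[-1,1]^p$ gives

$$\Big\|\bigotimes_j\hat u_j-\bigotimes_ju_j\Big\|^2\le\sum_j\|\hat u_j-u_j\|^2.$$

The squared error is thus at most $8\sum_j\|n_j\|^2$. For $x'$, change the sign of the last block. This proves 2.

**III) A common observation.** For $S\subseteq\{1,\dots,p\}$, let $[w,w']_S$ be the tensor product whose $j$th factor is $w_j$ if $j\in S$, and $w'_j$ otherwise. Since $su_j=cw_j+w'_j$ and $su'_j=w_j+cw'_j$,

$$\bigotimes_ju_j+\bigotimes_ju'_j=s^{-p}\sum_S\big(c^{|S|}+c^{p-|S|}\big)[w,w']_S=H+H'.$$

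Here $H$ collects the terms with $|S|\ge q$, and $H'$ collects the rest. Because $p=2q-1$, exchanging primed and unprimed variables exchanges $H$ and $H'$. Substituting $w'_j=su_j-cw_j$ gives

$$H=\sum_{|S|\ge q}h_S[w,u]_S,\qquad|h_S|\le2(2/s)^{|S|},\tag{9}$$

with deterministic coefficients. Indeed, each subset of $S$ contributes at most $2s^{-|S|}$ to $|h_S|$.

Put $t=s/(1+c)$, so that $u_j+tw_j=(u_j+u'_j)/(1+c)=u'_j+tw'_j$. We may then define

$$y^0:=x+r(tw_1,\dots,tw_p,-H)=x'+r(tw'_1,\dots,tw'_p,H').$$

Given $x$, the $w_j$ are independent and symmetric, with covariance $(I-u_ju_j^\top)/d$. So $y^0-x$ is centered. Changing the signs of individual $w_j$ shows that the terms in (9) are mutually uncorrelated. As $q\ge2$, they are also uncorrelated with every $w_j$. The conditional covariance is therefore block diagonal, with blocks

$$r^2t^2\,\frac{I-P_j}{d}\quad(j\le p),\qquad r^2\sum_{|S|\ge q}h_S^2\Big[\frac{I-P}{d},\,P\Big]_S,\tag{10}$$

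evaluated at $P_j=u_ju_j^\top$. Here the bracket denotes the corresponding tensor product of matrices. Given $x'$, the vector $y^0-x'$ is centered and has covariance (10) evaluated at $P_j=u'_ju_j'^\top$.

**IV) Making both covariances equal to $I$.** Let $\Gamma$ be the matrix (10) evaluated at

$$P_j=\frac{u_ju_j'^\top+u'_ju_j^\top}{2c}.$$

Given $x$, these matrices are independent with means $u_ju_j^\top$. Since (10) is affine in each $P_j$ separately, $\mathbb E(\Gamma\mid x)=\operatorname{Cov}(y^0\mid x)$. By symmetry, $\mathbb E(\Gamma\mid x')=\operatorname{Cov}(y^0\mid x')$.

The nonzero eigenvalues of $P_j$ are $(c\pm1)/(2c)$, and $c\ge1/2$. Thus $P_j$ and $I-P_j$ have operator norm at most 2. Condition (8) implies $s^2d\ge64$, so (9) gives

$$\|\Gamma\|\le\max\Big\{\frac{2r^2s^2}{d},\ 4^{p+1}r^2\Big(\frac4{s^2d}\Big)^q\Big\}\le1.$$

Let $y=y^0+\zeta$, where, given all the pairs, $\zeta$ is centered Gaussian with covariance $I-\Gamma$. Both conditional covariances now equal $I$, which proves 1. ∎

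### B. The quadratic price

**Theorem 9.** *For every sufficiently large number $k$, there are two models with conditional noise covariance $I$ and the same law of $y$, with the following properties.*

*(i) Each has a denoiser with guarantee $k$ on all its clean images. In its own model, this denoiser is partially linear with $\mathbb E\|e\|^2\le C\log^2k$.*

*(ii) Every denoiser has MSE at least $c_0k^2/\log^2k$ in one of the two models. This remains true if it is randomized, is trained on independent noisy images, or is given the law of $y$.*

*Proof.* For $q\ge4$, the parameters

$$r=2^q,\qquad d=32r,\qquad s^2=8/r$$

satisfy (8), and $8p(d+1)\le528\,q2^q$. Take the largest $q$ with $528\,q2^q\le k$. Then $r$ is at least a constant multiple of $k/\log k$.

The data available to a learner have the same law in both models, so we may use one estimate $\hat x$ for both. It satisfies

$$\|\hat x-x\|^2+\|\hat x-x'\|^2\ge\tfrac12\|x-x'\|^2\ge r^2.$$

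This proves (ii). The guarantee in (i) comes from Lemma 8, and the residual is estimated in Appendix A. ∎

These examples have $m=\exp(O(\log^2k))$ pixels. Making them rare shows that Theorem 3 has no analogue for uncorrelated noise, even with an arbitrary function of $M$ on the right.

**Corollary 10.** *For every $D>0$ there are two models with conditional noise covariance $I$, the same law of $y$, and $M\le9$, such that every denoiser has MSE at least $D$ in one of them.*

*Proof.* Add to the models of Theorem 9 a pixel with clean value zero and independent standard Gaussian noise. Use these models with probability $1/k$. Otherwise let both clean images equal $L$ in the new pixel and zero elsewhere, and add standard Gaussian noise. Take $L^2\ge(p+1)r^2$.

A supervised denoiser decides between the two cases by thresholding the new pixel at $L/2$. Under any centered noise with covariance $I$, it errs with probability at most $4/L^2$, and its squared error is then at most $2L^2$. Hence $M\le8+k/k=9$. The lower bound becomes $c_0k/\log^2k$, which is unbounded. ∎

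### C. The sub-Gaussian threshold

Theorem 6 gives an error of order $k$ when $\beta=2$. This fails for every smaller $\beta$.

**Theorem 11.** *Fix $1\le\beta<2$. For every sufficiently large $k$, there are two models with the same law of $y$ and conditional noise covariance $I$, both satisfying (A4) with $K=3$. Each has guarantee $k$ on its clean images, and every denoiser has MSE at least $c_0k^{3/4+1/(2\beta)}$ in one of them.*

*Proof.* Put $\gamma=1/\beta-1/2\in(0,1/2]$. In Lemma 8 take

$$q=2,\qquad d=\lfloor k/24\rfloor-1,\qquad s=d^{-\gamma/4},\qquad r=d^{1/2+\gamma/4}/64.$$

For large $d$, condition (8) holds, its last expression being $d^{3\gamma/2-1}$. The guarantee is $24(d+1)\le k$. As before, the error is at least $r^2/2$ in one model, and $r^2=d^{3/4+1/(2\beta)}/64^2$.

It remains to check (A4). By symmetry it suffices to condition on $x$. We use Gaussian hypercontractivity [18, Thm. 5.10]: a multilinear form $f$ in $j$ independent standard Gaussian vectors satisfies $\|f\|_{L^\ell}\le(\ell-1)^{j/2}\|f\|_{L^2}$ for $\ell\ge2$.

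A standard Gaussian vector in $u_j^\perp$ is $w_j$ times an independent radius, whose $L^\ell$ norm is at least $\sqrt d$. Hence, for $\|\theta\|\le1$,

$$\|\langle\theta,[w,u]_S\rangle\|_{L^\ell}\le\min\{1,(\ell/d)^{|S|/2}\}.$$

For $|S|\ge2$ this is at most $(\ell/d)^{1/\beta}$. The four terms of $rH$ thus contribute at most $64rs^{-3}(\ell/d)^{1/\beta}=\ell^{1/\beta}$ to the $L^\ell$ norm of the noise in a unit direction. The first three blocks contribute at most $3rs\sqrt{\ell/d}=3\sqrt\ell/64$. The vector $\zeta$ contributes at most $\sqrt{2\ell}$, since $I-\Gamma\preceq2I$. The sum is at most $3\ell^{1/\beta}$. ∎

## V. Conclusion

We have measured the value of clean images when the noise is described by two moments. For independent pixels, an explicit unsupervised loss comes within a universal factor of every supervised guarantee. For noise that is merely uncorrelated, a guarantee $k$ becomes $k^{2-o(1)}$ in the worst case, and partial linearity of the supervised denoiser does not prevent this. Among the tails considered, a constant factor is possible exactly in the sub-Gaussian case.

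Three questions remain open. Theorems 6 and 9 differ by one logarithm. The exponents for $1\le\beta<2$ do not match. Finally, the competitor in Theorem 3 must allow for dependent noise, and we do not know the price against a competitor that also knows the pixels to be independent.

## Appendix A. Additional proofs

**Proof of Proposition 7.** Fix the net inside the ball. A *fit* consists of a set $U\subseteq\{1,\dots,N\}$ and net points $u_i$ for $i\in U$. Indices with the same net point form a *class*. We require the average of $(y_i-u_i)(y_i-u_i)^\top$ over each class to be at most $6I$. The cost of the fit is

$$\inf_{k'}\frac1N\sum_{i\in U}\Psi(k'(u_i))+\frac{B^2|U^c|}{N},$$

where $k'$ ranges over guarantees. There are finitely many fits, and the empty one is always allowed. Choose one of least cost. Output $u_i$ on $U$ and zero elsewhere.

**I) A reference fit.** Round each $x_i$ to a nearest net point $u'_i$, and condition on these points. The vectors $\eta_i=y_i-u'_i$ are independent, with second moment matrices at most $2I$.

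In a class of size $\nu$, discard the indices with $\|\eta_i\|^2>\sqrt\nu$. Each is discarded with probability at most $2m/\sqrt\nu$. Discard the whole class if more than half of it is lost, or if

$$\nu^{-1}\sum_i\eta_i\eta_i^\top1\{\|\eta_i\|^2\le\sqrt\nu\}$$

differs from its mean by more than 1 in Frobenius norm. By the inequalities of Markov and Chebyshev, these events have probabilities at most $4m/\sqrt\nu$ and $2m/\sqrt\nu$. The remaining indices $U'$ form a fit. Summing $8m\sqrt\nu$ over at most $Q$ classes gives $\mathbb E|U'^c|\le8m\sqrt{QN}$.

By Lemma 1(ii), the function $k'(u)=\inf_{\|v-u\|\le1}(2+8k(v))$ on the net, extended by $\infty$, is a guarantee. So the expected cost of this fit is at most

$$C\,\mathbb E\Psi(k(x))+8mB^2\sqrt{Q/N}.$$

**II) Comparing the fits.** Start from $U\cap U'$. Repeatedly delete any class, of either fit, of which fewer than a quarter of the members remain. Let $J$ be the final set.

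Each deletion removes less than a quarter of the size of its class. The deleted classes of one fit are disjoint subsets of $J^c$. Therefore $|J^c|\le|U^c|+|U'^c|+|J^c|/2$, that is,

$$|J^c|\le2(|U^c|+|U'^c|).$$

For $i$ uniform on $J$, the triple $(u_i,u'_i,y_i)$ satisfies (3) with $24I$ in place of $I$. Apply Proposition 5 after rescaling, and use $\|u'_i-x_i\|\le1$. Outside $J$, each squared error is at most $4B^2$. The average squared error is thus at most $C$ times the sum of the two costs. This sum is at most twice the cost of the reference fit. ∎

**The residual in Theorem 9.** Fix $x$, and let $h=(n_1,\dots,n_p)/r$ be the scaled noise in the first $p$ blocks. The denoiser of Lemma 8 equals $r\Phi(h)$, where

$$\Phi(h)=\Big(\hat u_1,\dots,\hat u_p,\ \bigotimes_j\hat u_j\Big),\qquad\hat u_j=\frac{u_j+h_j}{\|u_j+h_j\|}.$$

Suppose that $\|h\|\le1/2$, and differentiate along the segment from $0$ to $h$. The first derivative of $\hat u_j$ is orthogonal to $\hat u_j$ and has norm at most $2\|h_j\|$. Its second derivative has norm at most $C\|h_j\|^2$. In the second derivative of the tensor product, the terms that differentiate two distinct factors are mutually orthogonal. Taylor's formula gives

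$$\|\Phi(h)-\Phi(0)-D\Phi(0)h\|\le C\|h\|^2,$$

with $C$ independent of $p$. The bound also holds for $\|h\|>1/2$, because $\|\Phi(h)-\Phi(0)\|\le\sqrt8\|h\|$ everywhere.

Taking $g(x)=x$ and the derivative as $L_x$, we obtain $\|e\|\le C\sum_j\|n_j\|^2/r$. In these blocks the noise consists of a part with squared norm $pr^2t^2\le pd$ and a conditionally Gaussian part with covariance at most $2I$. Hence

$$\mathbb E\|e\|^2\le C(pd/r)^2=C(32p)^2=O(\log^2k).$$

The second model is symmetric. ∎
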